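# The Slowest Undirected Networks in the Generalized Discrete-Time Altafini Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized discrete-time Altafini model, each of $n$ agents averages its neighbors' states after multiplying them by $m$th roots of unity. On a connected, structurally unbalanced network all states tend to zero. The worst-case speed of this convergence is determined for undirected networks with reciprocal gains and equal-neighbor weights. It is shown that the largest relaxation time is
$$\Big(\tfrac4{27}+O(1/n)\Big)\,n^3\max\Big\{1,\ \frac1{4\sin^2(\pi/m)}\Big\},$$
uniformly in $m$, and the term of order $n^2$ is also found. For all sufficiently large $n$ the slowest networks are identified, up to a bounded uncertainty in the size of a clique. Their shape changes at $m=6$. For $m\le5$, each is a clique joined by a path to an unbalanced triangle. For $m\ge6$, each is a clique with one long unbalanced handle. The same rate is the exact worst case for switching undirected networks in which active agents keep their degrees and every time window contains a connected unbalanced graph.

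## I. Introduction

Linear averaging is a basic description of how opinions evolve in a network [1]. Altafini [2] added antagonism to it by letting an agent change the sign of some of the opinions it receives. The outcome then depends on structural balance: a connected balanced network splits into at most two camps, while in an unbalanced one all opinions fade to zero. The discrete-time model is usually studied by lifting it to an ordinary consensus process on $2n$ agents [3], [4].

Wang, Liu, Morse, Anderson and Fullmer [5] replaced the signs by the cyclic group of $m$th roots of unity and used a lift on $mn$ agents. Their Theorem 2 states that all states converge to zero if the neighbor graphs are repeatedly jointly strongly connected and structurally unbalanced. It gives no rate. For $m=2$, a rate bound in terms of the lifted graph appears in [4]. It is natural to ask how good a rate can be added to the theorem, and which networks prevent a better one.

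For ordinary averaging on undirected graphs, much is known. The worst relaxation time has order $n^3$ [6], [7]. Aksoy, Chung, Tait and Tobin [8] proved that for the simple random walk it is $(1+o(1))n^3/54$, and they left the extremal graphs undetermined. The largest hitting time is attained by a clique with a pendant path [9].

For gain graphs, Laplacians and general eigenvalue bounds are developed in [10], [11]. Among connected unbalanced signed graphs, the least eigenvalue of the unnormalized Laplacian is minimized by a triangle with a pendant path [12]. A standard path argument, recalled in Lemma 1, bounds the relaxation time of the model in [5] on undirected graphs by $O(m^2n^3)$.

In this paper, we solve the extremal problem for undirected networks with reciprocal gains and large $n$. We find the slowest networks and the first two terms of their relaxation time. This gives a lower bound that any quantitative version of [5, Theorem 2] must respect, together with a matching upper bound for this class of networks.

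Inserting the size of the lift into the bound of [8], which concerns walks without self-arcs, suggests the value $m^3n^3/54$. For $m=2$ this is the correct leading term, and what is new in that case is the extremal structure and the second term. For $m\ge3$ it is too large, by a factor that grows linearly in $m$. Our argument does not use the lift. It adapts Zykov's symmetrization [13] to the eigenvalue problem and then compares the few surviving graphs as electrical networks.

## II. Problem Formulation

Fix $m\ge2$, let $\omega=e^{2\pi\mathrm i/m}$, and let $\mathcal G=\{1,\omega,\dots,\omega^{m-1}\}$. In this paper a *gain graph* $\mathbb N$ is a simple undirected graph on $\{1,\dots,n\}$ in which each edge $ij$ carries gains $g_{ij}\in\mathcal G$ and $g_{ji}=g_{ij}^{-1}$. We write $i\sim j$ for adjacency. Every agent also counts as its own neighbor, with gain $1$, so the number $m_i$ of its neighbors is its degree plus one.

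The model of [5] on a sequence of gain graphs $\mathbb N(t)$ is
$$x_i(t+1)=\frac1{m_i(t)}\Big(x_i(t)+\sum_{j\sim i}g_{ij}(t)x_j(t)\Big),\qquad x_i(t)\in\mathbb C. \tag{1}$$
For a fixed graph we write this as $x(t+1)=Gx(t)$.

The gain of a walk is the product of the gains along it. A cycle is *unbalanced* if its gain is not $1$, and a graph is *structurally unbalanced* if it contains such a cycle. We call a gain graph *admissible* if it is connected and structurally unbalanced. The spectral radius $\rho(G)$ is then less than $1$, and the *relaxation time* is
$$T(\mathbb N)=\frac1{1-\rho(G)}.$$

The problem is to find the maximum $T^*(n,m)$ of $T(\mathbb N)$ over admissible graphs with $n$ vertices, and the graphs attaining it.

## III. Main Results

Put
$$\kappa=|1-\omega|^2=4\sin^2(\pi/m),\qquad K=\max\{1,1/\kappa\}.$$
Thus $\kappa>1.38$ for $m\le5$, $\kappa=1$ for $m=6$, and $\kappa<0.76$ for $m\ge7$. All constants in $O(\cdot)$ are absolute, and all $o(1)$ terms tend to zero as $n\to\infty$ uniformly in $m$.

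*Switching* by $\xi\in\mathcal G^n$ replaces $g_{ij}$ by $\xi_ig_{ij}\xi_j^{-1}$ and $x_i$ by $\xi_ix_i$. It changes neither the gains of cycles nor the spectrum of $G$.

Two families of graphs are needed. Each contains a clique on $q$ vertices with all gains equal to $1$.

- In the *lollipop* $\mathbb L_q$, a path with $n-q-2$ edges leads from a clique vertex to a triangle of gain $\omega$.
- In the *kettlebell* $\mathbb K_q$, two distinct clique vertices are joined by an outside path with $n-q+1$ edges and gain $\omega$, called the handle.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $m\ge2$. Up to relabeling and switching, every admissible graph with $T(\mathbb N)=T^*(n,m)$ is a lollipop $\mathbb L_q$ if $m\le5$, and a kettlebell $\mathbb K_q$ if $m\ge6$.*

**Theorem 2.** *For $n\ge n_0$, the clique in Theorem 1 has $q=2n/3+O(1)$ vertices, and*
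$$T^*(n,m)=\begin{cases}\dfrac{4n^3}{27}+\Big(\dfrac4{3\kappa}-\dfrac79\Big)n^2+O(n),&m\le5,\\[3mm] \dfrac1\kappa\Big[\dfrac{4n^3}{27}+\Big(\dfrac79-\dfrac\kappa{18}\Big)n^2+O(n)\Big],&m\ge6.\end{cases}$$

The threshold has an electrical explanation. An edge on a path leading to an unbalanced cycle adds resistance $1$, whereas an edge on a cycle of gain $\omega$ adds resistance $1/\kappa$. These are equal exactly when $m=6$, and there lower-order terms decide in favor of the kettlebell.

The next statement concerns switching networks. Some restriction on degrees is needed, since fluctuating degrees can make even ordinary consensus exponentially slow [7], [14].

**Corollary 1.** *Let $n\ge3$ and $p\ge1$. Suppose that there are integers $m_1,\dots,m_n$ with $m_i(t)\in\{1,m_i\}$ for all $i$ and $t$, and that for each $j\ge0$ one of $\mathbb N(jp),\dots,\mathbb N(jp+p-1)$ is admissible. Then, with $\|x\|^2=\sum_im_i|x_i|^2$,*
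$$\|x(jp)\|\le\big(1-1/T^*(n,m)\big)^j\,\|x(0)\|.$$
*For every $p$, equality holds for all $j$ for some such sequence and some nonzero initial state.*

The proofs occupy the next section.

## IV. Analysis

We first express the relaxation time as a Rayleigh quotient and evaluate the two families. We then reduce an extremal graph to three forms and compare them. Except in the proof of Corollary 1, $n$ is assumed sufficiently large.

For $y\in\mathbb C^n$, define the energy and the mass
$$E(y)=\sum_{\text{edges }ij}|y_i-g_{ij}y_j|^2,\qquad M(y)=\sum_im_i|y_i|^2 .$$
We call $y_i-g_{ij}y_j$ the *difference* of $y$ on the edge $ij$. With $D=\operatorname{diag}(m_i)$, the matrix $DG$ is Hermitian, and
$$y^*D(I-G)y=E(y),\qquad y^*D(I+G)y=\sum_{\text{edges }ij}|y_i+g_{ij}y_j|^2+2\sum_i|y_i|^2\ge\frac2nM(y).$$
Hence $\tau(\mathbb N)=\max_{y\ne0}M(y)/E(y)$ satisfies $\tau\le T\le\max\{\tau,n/2\}$. Lemma 2 below provides graphs with $\tau>n/2$, so maximizing $T$ is the same as maximizing $\tau$.

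A *lasso* consists of an unbalanced cycle and a path, possibly trivial, from a root to that cycle.

**Lemma 1.** *On a lasso whose path has $a$ edges and whose cycle has length $L$ and gain $g$, the least energy of a vector equal to $1$ at the root is $(a+L/|1-g|^2)^{-1}$. Consequently, in an admissible graph with $n$ vertices, $|y_i|^2\le KnE(y)$ for all $i$ and $y$.*

**Proof:** Switch so that only one cycle edge has a gain other than $1$, and let $\zeta$ be the value where the path meets the cycle. The differences along the path add up to $1-\zeta$. Those around the cycle, suitably oriented, add up to $(1-g)\zeta$. By the Cauchy–Schwarz inequality,
$$E\ge\frac{|1-\zeta|^2}a+\frac{|1-g|^2|\zeta|^2}L,$$
with equality for linear interpolation. If $a=0$, then $\zeta=1$ and the first term is absent. Minimizing over $\zeta$ gives the formula. In an admissible graph, every vertex is the root of a lasso with $a+L\le n$ and $|1-g|^2\ge\kappa$. ∎

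To treat both families together, set
$$(\mathbb S_q,\nu,\gamma)=\begin{cases}(\mathbb L_q,\ n-2+3/\kappa,\ 1),&m\le5,\\ (\mathbb K_q,\ n+1,\ 3-\kappa/2),&m\ge6,\end{cases}$$
and $F(q)=K(\nu-q)\big(q^2+\gamma(\nu-q)\big)$. Direct expansion with $q=2\nu/3+\sigma$ gives
$$\frac{F(q)}K=\frac{4\nu^3}{27}+\frac{\gamma\nu^2}9-\sigma^2(\nu+\sigma-\gamma)-\frac23\gamma\nu\sigma. \tag{2}$$

**Lemma 2.** *Let $h^\circ$ minimize the energy on $\mathbb S_q$ among vectors equal to $1$ on the clique. Then*
$$E(h^\circ)=\frac1{K(\nu-q)},\qquad M(h^\circ)=q^2+\gamma(\nu-q)+O(1).$$
*In particular,*
$$\max_{\mathbb N}\tau(\mathbb N)\ge K\Big(\frac{4\nu^3}{27}+\frac{\gamma\nu^2}9-O(n)\Big). \tag{3}$$

**Proof:** Put $s=\nu-q$. The clique has mass $q^2+O(1)$, and all but at most one of the other vertices have $m_i=3$.

On the lollipop, Lemma 1 gives $E(h^\circ)=1/s$. The $j$th path vertex has $|h^\circ_j|=1-j/s$, so the vertices outside the clique have mass $s+O(1)$.

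On the kettlebell, $h^\circ$ runs linearly from $1$ to $\omega$ along the $s$ edges of the handle. Thus $E(h^\circ)=\kappa/s$ and $|h_j^\circ|^2=1-\kappa\frac js(1-\frac js)$, so the handle has mass $(3-\kappa/2)s+O(1)$.

In both cases $\tau(\mathbb S_q)\ge F(q)-O(Kn)$. Take $|\sigma|\le1$ in (2). ∎

From now on, fix an admissible graph $\mathbb N$ with maximal $\tau$, put $\mu=1/\tau$, and choose $x\neq0$ with $E(x)=\mu M(x)$. By (3), $\mu=O(K^{-1}n^{-3})$. For any gain graph on the same vertices, define
$$Q(y)=E(y)-\mu M(y)=\sum_{\text{edges }ij}e_{ij}(y)-\mu\sum_i|y_i|^2,$$
where
$$e_{ij}(y)=|y_i-g_{ij}y_j|^2-\mu(|y_i|^2+|y_j|^2)$$
is the *cost* of the edge.

By extremality, **$Q$ is nonnegative on every admissible graph**. If $Q(y)=0$ on such a graph, then $y$ lies in the kernel of $Q$, that is,
$$\sum_{j\sim i}\big((1-\mu)y_i-g_{ij}y_j\big)=\mu y_i\qquad\text{for all }i. \tag{4}$$
On $\mathbb N$ we have $Q(x)=0$. Therefore no missing edge has negative cost at $x$, whatever its gain. Likewise, no edge whose deletion leaves an admissible graph has positive cost at $x$.

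Call a vertex $v$ *removable* if $\mathbb N-v$ is admissible. Call two vertices *twins* if they are joined by an edge of gain $1$ and have the same other neighbors, with the same gains.

**Proposition 1.** *After switching and rescaling $x$, the removable vertices of $\mathbb N$ are pairwise twins, and $x=1$ on all of them.*

**Proof:** Let $\psi(v)=\sum_{j\sim v}e_{vj}(x)-\mu|x_v|^2$. Deleting $v$ subtracts $\psi(v)$ from $Q(x)$.

Suppose $v$ is removable and $x_v=0$. Then $\psi(v)\ge0$. Reattach $v$ as a leaf, with gain $1$ and value $x_u$, at a vertex $u$ with $x_u\ne0$. The graph remains admissible and $Q\le-3\mu|x_u|^2<0$, which is impossible. So $x$ is nonzero on removable vertices.

Now let $u\ne v$ be removable. Delete $v$ and insert a twin of $u$ with value $x_u$. The resulting graph is admissible, so
$$-\psi(v)+\psi(u)-e_{uv}(x)-2\mu|x_u|^2\ge0, \tag{5}$$
where $e_{uv}=0$ if $u\not\sim v$. Adding the same inequality with $u$ and $v$ interchanged gives
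$$e_{uv}(x)+\mu(|x_u|^2+|x_v|^2)\le0.$$
This forces $u\sim v$ and $x_u=g_{uv}x_v$, and then (5) is an equality. We may therefore switch and rescale so that $x=1$ on the removable vertices and all gains between them equal $1$.

Since (5) is an equality, $x$ satisfies (4) both on $\mathbb N$ and on the graph in which $v$ has been made a twin of $u$. Compare the two equations at a neighbor $t\ne v$ of $u$. If $t\sim v$, they give $g_{tv}=g_{tu}$. If $t\not\sim v$, they give $(1-\mu)x_t=g_{tu}$. In the latter case, a new edge $tv$ with gain $g_{tu}$ would have cost
$$\mu^2|x_t|^2-\mu(|x_t|^2+1)<0,$$
which is impossible. By symmetry, $u$ and $v$ are twins. ∎

Let $R$ be the set of removable vertices and let $k=|R|$.

**Proposition 2.** *We have $k\ge2$. The graph $\mathbb N$ is obtained from a graph $\mathbb H$ by replacing a vertex $r$ with the $k$ twins in $R$. The graph $\mathbb H$ consists of a path $r=v_0,\dots,v_a$ and an unbalanced cycle $C$ meeting it at $v_a$, in one of the following forms:*

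- *(A) $a=0$, and there are no other edges;*
- *(B) $a\ge1$, and there are no other edges;*
- *(C) $a\ge1$, and there is one other edge, which forms a balanced triangle on $v_{a-1}$ and two consecutive vertices of $C$.*

**Proof:** Choose $r\in R$, or choose $r$ arbitrarily if $R$ is empty. Obtain $\mathbb H$ by deleting $R\setminus\{r\}$. A walk through a twin of $r$ can be rerouted through $r$ without changing its gain, so $\mathbb H$ is admissible.

We claim that no proper vertex subset $S$ of $\mathbb H$ containing $r$ induces an admissible graph. Otherwise, let $v$ be a vertex of $\mathbb H$ farthest from $S$. Then $\mathbb H-v$ is admissible, and hence so is $\mathbb N-v$. This puts $v$ in $R\setminus\{r\}$, a contradiction.

Let $C$ be a shortest unbalanced cycle of $\mathbb H$. It has no chord, because a chord would divide it into two shorter cycles, at least one of them unbalanced. Let $v_0,\dots,v_a$ be a shortest path from $r$ to $C$. By the claim, this path and $C$ contain all vertices of $\mathbb H$. Since the path is shortest, any further edge joins $v_{a-1}$ to $C$.

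Suppose $v_{a-1}$ has at least two neighbors on $C$. They divide $C$ into arcs, each of which closes through $v_{a-1}$ to a cycle. The product of the gains of these cycles is the gain of $C$, so one of them is unbalanced. By the claim, any unbalanced one contains every vertex of $C$. Hence there are exactly two neighbors, they are consecutive, and their triangle with $v_{a-1}$ is balanced. This is form (C).

If $k\le1$, then $\mathbb N=\mathbb H$ has at most $n+1$ edges. Lemma 1 then gives $\tau=O(Kn^2)$, contrary to (3). ∎

Call the one or two neighbors of $r$ in $\mathbb H$ the *junctions*, and switch so that their edges to $R$ have gain $1$. A junction $t$ has $m_t\le k+3$. Every other vertex outside $R$ has $m_i\le4$.

Let $h$ minimize $E$ among vectors equal to $1$ on $R$, and put $z=x-h$. Then
$$\sum_{j\sim i}(h_i-g_{ij}h_j)=0\qquad(i\notin R), \tag{6}$$
and $|h_i|\le1$ for all $i$ by the maximum principle.

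**Lemma 3.** *The following estimates hold:*

1. *$M(h)\le\tau E(h)\le M(h)+O(1)$;*
2. *$E(z)=O(K^{-2}n^{-3})$ and $\max_i|z_i|=O(1/n)$;*
3. *$k=(2/3+o(1))n$, $\ \tau=(4/27+o(1))Kn^3$, and $E(h)=O(K^{-1}n^{-1})$.*

**Proof:** The vector $z$ vanishes on $R$, so $E(x)=E(h)+E(z)$. Following a path from $R$ gives $|z_i|^2\le nE(z)$ for every $i$. At a junction $t$, the edges to $R$ give $k|z_t|^2\le E(z)$. Hence
$$M(z)=O(n^2)E(z),\qquad \sum_im_i|h_i||z_i|=O(n^{3/2})E(z)^{1/2}.$$
Expanding $M(x)=\tau E(x)$ and using (3), we obtain
$$0\le\tau E(h)-M(h)\le O(n^{3/2})E(z)^{1/2}-\tfrac12\tau E(z).$$
It follows that $E(z)=O(n^3/\tau^2)$ and that the right side is $O(n^3/\tau)$. This proves 1) and 2).

Next, $M(h)\le k^2+O(n)$, and Lemma 1 applied to $\mathbb H$ gives $1/E(h)\le K(n-k+1)$. Therefore
$$\tau\le K(n-k+1)\big(k^2+O(n)\big).$$
The function $(1-u)u^2$ on $[0,1]$ has maximum $4/27$, attained only at $u=2/3$. Comparison with (3) gives the first two statements in 3), and the last follows from 1). ∎

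In form (B), edges can be exchanged between the path and the cycle. For $1\le i\le a$, a *piece* at $v_i$ is an admissible graph of maximum degree at most three on $v_i$ and the vertices beyond it. Its cost at $y$ is the sum of its edge costs, minus $\mu|y_j|^2$ for each of its vertices $j\ne v_i$.

On vectors vanishing at $v_i$, this cost is at least $(1-4\mu n^2)$ times the energy of the piece, so it is positive definite. The minimum cost subject to $y_{v_i}=1$ is called the *admittance* of the piece.

**Lemma 4.** *In form (B), the cycle $C$ has gain $\omega^{\pm1}$. If $m\le5$, then $C$ is a triangle. If $m\ge6$, then $a=1$.*

**Proof:** Since $x$ minimizes $Q$, the piece of $\mathbb N$ at $v_i$ contributes its admittance times $|x_{v_i}|^2$ to $Q(x)$. If $x_{v_i}=0$, then $x$ vanishes on the whole piece, and (4) propagates the zero back to $R$, where $x=1$. So $x_{v_i}\ne0$. Consequently, the piece of $\mathbb N$ at $v_i$ has the least admittance among all pieces at $v_i$.

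Define $\varphi>0$ by $\cos\varphi=1-3\mu/2$. Then $\varphi^2=3\mu+O(\mu^2)$ and $n\varphi=o(1)$. Unroll a cycle of length $L$ and gain $g$ to a sequence $y_0=1,y_1,\dots,y_L=g$. Its cost is
$$\mu+\sum_{j=1}^L\Big(\cos\varphi\,(|y_j|^2+|y_{j-1}|^2)-2\operatorname{Re}y_j\bar y_{j-1}\Big).$$
The minimizer is $y_j=\big(\sin((L-j)\varphi)+g\sin(j\varphi)\big)/\sin(L\varphi)$, and the admittance is
$$Y_L=\mu+\sin\varphi\Big(\frac{|1-g|^2}{\sin L\varphi}-2\tan\frac{L\varphi}2\Big).$$
This is strictly increasing in $|1-g|$, so $g=\omega^{\pm1}$.

Write
$$\frac\kappa{\sin u}-2\tan\frac u2=\frac\kappa u-\Big(1-\frac\kappa6\Big)u+\beta(u),$$
where $\beta(u)=O(u^3)$ and $\beta'(u)=O(u^2)$. Then
$$Y_L=\frac\kappa L-\mu W_L+\varrho_L,\qquad W_L=\Big(3-\frac\kappa2\Big)L-1+\frac\kappa{2L},$$
with $\varrho_L=\varphi\beta(L\varphi)+O(\mu^2L)$. In particular,
$$\varrho_L=O(\mu^2L^3),\qquad \varrho_{L+1}-\varrho_L=O(\mu^2L^2).$$

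The piece consisting of one edge followed by this cycle has admittance
$$Y_L'=\min_\zeta\big(|1-\zeta|^2-\mu+(Y_L-2\mu)|\zeta|^2\big)=1-\mu-\frac1{1-2\mu+Y_L}.$$
Put $\eta=L/(L+\kappa)$. Expanding the reciprocal about $1+\kappa/L$ gives
$$Y'_L=\frac\kappa{L+\kappa}-\mu\big(1+\eta^2(W_L+2)\big)+\eta^2\varrho_L+O(\mu^2L^2).$$
Since $1-\eta^2=O(1/L)$, we obtain
$$Y_L'-Y_{L+1}=\frac{\kappa(1-\kappa)}{(L+\kappa)(L+1)}+\mu B_L+O(\mu^2L^2), \tag{7}$$
where $B_L=W_{L+1}-1-\eta^2(W_L+2)=O(1)$.

If $m\ne6$, the first term of (7) has modulus at least a constant times $K^{-1}n^{-2}$. The other terms are $O(K^{-1}n^{-3})$, so the sign of (7) is that of $1-\kappa$. If $m=6$, the first term vanishes and
$$B_L=\frac92+\frac1{2(L+1)}-\frac{6L+4}{(L+1)^2}>3\qquad(L\ge3),$$
while the error is $O(\mu/n)$.

Thus, for $3\le L\le n$, we have $Y_L'<Y_{L+1}$ if $m\le5$ and $Y_L'>Y_{L+1}$ if $m\ge6$. The two pieces compared have the same number of vertices. For $m\le5$, a cycle longer than a triangle could therefore be improved at $v_a$. For $m\ge6$ and $a\ge2$, the piece at $v_{a-1}$ could be improved. ∎

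We can now prove the main results.

**Proof of Theorem 1:** We examine the forms in Proposition 2, writing $L$ for the length of $C$.

*Form (A) is impossible.* Here $L=n-k+1=(1/3+o(1))n$. The two junctions $t,t'$ are nonadjacent and are joined outside $R$ by a path with $L-2$ edges. By (6), the differences of $h$ on this path have a common modulus $J$, and
$$|1-h_t|=|1-h_{t'}|=J/k.$$
Since $(L-2)J^2\le E(h)$ and $k(|z_t|^2+|z_{t'}|^2)\le E(z)$, Lemma 3 shows that $x_t$ and $x_{t'}$ are both $1+O(K^{-1/2}n^{-2})$. A new edge $tt'$ of gain $1$ would have cost
$$O(K^{-1}n^{-4})-(2+o(1))\mu<0,$$
a contradiction.

*Form (C) with $a\ge2$ is impossible.* Deleting any one edge of the balanced triangle leaves an admissible graph, so all three edges have nonpositive cost at $x$. By Lemma 3, the differences of $h$ on them have modulus at most some $\delta=O(K^{-1/2}n^{-3/2})$. By (6), all differences of $h$ along the path and around $C$ then have modulus at most $2\delta$.

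Going around $C$ gives $\sqrt\kappa\,|h_{v_a}|\le2n\delta$. Going along the path gives $1\le|h_{v_a}|+2n\delta$. Hence
$$1\le2n\delta(1+\sqrt K)=O(n^{-1/2}),$$
a contradiction.

*Form (C) with $a=1$.* The graph is a clique on $q=k+2$ vertices with a handle of $n-q+1$ edges and some gain $g\neq1$. Apply the Cauchy–Schwarz inequality along the handle and the two bundles of $k$ edges from the junctions to $R$. This gives
$$E(h)\ge\frac{|1-g|^2}{n-q+1+2/k}. \tag{8}$$
By Lemma 3, it follows that $|1-g|^2\le(1+o(1))/K$. This is impossible for $m\le5$. For $m\ge6$, every $g\in\mathcal G\setminus\{1,\omega,\omega^{-1}\}$ satisfies $|1-g|^2\ge4\cos^2(\pi/m)\kappa\ge3\kappa$. Thus $g=\omega^{\pm1}$, and $\mathbb N$ is a kettlebell.

*Form (B).* If $m\le5$, Lemma 4 shows that $\mathbb N$ is a lollipop. If $m\ge6$, it shows that $\mathbb N$ is a clique on $q=k+1$ vertices with a cycle of gain $\omega^{\pm1}$ attached at a single vertex $t$. We exclude this last possibility by moving one end of the cycle to another clique vertex.

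Here $L=(1/3+o(1))n$. Orient and switch the cycle so that $h$, unrolled, runs linearly from $h_t$ to $\omega h_t$. Let $w$ be the vertex following $t$, with $g_{tw}=1$. The value $h_t=(1+\kappa/(kL))^{-1}$ is real, and $E(h)=(1+o(1))\kappa/L$. By Lemma 3,
$$f:=x_w-x_t=h_t\frac{\omega-1}L+O(\kappa n^{-3/2}),\qquad \mu=(1+o(1))\frac\kappa{Lq^2}.$$
Equation (4) at a vertex $u\in R$ gives $\varepsilon:=1-x_t=\mu q$. Therefore
$$|f|^2=(1+o(1))\frac\kappa{L^2},\qquad \operatorname{Re}f=-(1+o(1))\frac\kappa{2L},\qquad \varepsilon=(1+o(1))\frac\kappa{Lq}.$$

Obtain $y$ from $x$ by adding $f/q$ at $u$ and subtracting $f/q$ at $t$. Since $x$ is in the kernel of $Q$ on $\mathbb N$,
$$Q(y)=Q(y-x)\le E(y-x)=(2q+2)|f|^2/q^2.$$
Now replace the edge $tw$ by an edge $uw$ of gain $1$. The new graph is admissible, and $Q(y)$ changes by
$$\Big|\varepsilon+\frac fq-f\Big|^2-\Big|f+\frac fq\Big|^2+O(\mu n^{-2})=\varepsilon^2-2\varepsilon\Big(1-\frac1q\Big)\operatorname{Re}f-\frac{4|f|^2}q+O(\mu n^{-2}).$$
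On the new graph we therefore have
$$Q(y)\le\frac{\kappa\,(\kappa-2+o(1))}{qL^2}<0,$$
because $\kappa\le1$. This contradiction completes the proof. ∎

**Proof of Theorem 2:** By Theorem 1, $\mathbb N=\mathbb S_q$ for some $q$. At each junction, $k|1-h_t|^2\le E(h)$, so $h_t=1+O(1/n)$.

Outside the clique, both $h$ and $h^\circ$ satisfy (6). The maximum principle gives $h-h^\circ=O(1/n)$ at every vertex. The two vectors agree on $R$, and $\sum_{i\notin R}m_i=O(n)$. Hence $M(h)=M(h^\circ)+O(1)$.

For the lollipop, the calculation in Lemma 1 gives $1/E(h)=\nu-q+1/k$. For the kettlebell, (8) applies. In both cases $1/E(h)\le K(\nu-q+2/k)$. Lemmas 2 and 3 now give
$$\tau\le F(q)+O(Kn).$$

In (2) we have $\nu+\sigma-\gamma\ge\nu/4$ and $\gamma\le3$. Thus
$$\frac\tau K\le\frac{4\nu^3}{27}+\frac{\gamma\nu^2}9-\frac{\nu\sigma^2}4+2\nu|\sigma|+O(n).$$
Together with (3), this forces $\sigma=O(1)$ and
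$$T^*(n,m)=K\Big(\frac{4\nu^3}{27}+\frac{\gamma\nu^2}9+O(n)\Big).$$
Substituting the values of $\nu$ and $\gamma$ gives the stated formulas. ∎

**Proof of Corollary 1:** Let $D=\operatorname{diag}(m_i)$. Each $DG(t)$ is Hermitian, because an agent with $m_i(t)\ne m_i$ is isolated. The norm of $G(t)$ with respect to $\|\cdot\|$ therefore equals its spectral radius. This is always at most $1$, and it is at most $1-1/T^*(n,m)$ when $\mathbb N(t)$ is admissible.

For equality, use a fixed extremal graph at times divisible by $p$ and the edgeless graph at all other times. Start from an eigenvector whose eigenvalue has largest modulus. ∎

## V. Conclusion

The slowest connected, structurally unbalanced undirected networks with reciprocal gains have been identified for the generalized discrete-time Altafini model with many agents. Their relaxation time limits any rate that can be added to the zero-consensus theorem of [5]. Its leading term is the same for $m=2,\dots,6$ and grows quadratically in $m$ thereafter.

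The constant $n_0$ has not been computed, and the optimal clique size has been located only within a bounded distance of $2n/3$. The upper bounds do not cover nonreciprocal gains, directed graphs, or sequences that are connected and unbalanced only jointly. Finding the extremal networks in those settings is left for future work.

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] J. M. Hendrickx, "A lifting approach to models of opinion dynamics with antagonisms," *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[4] J. Liu, X. Chen, T. Başar, and M. A. Belabbas, "Exponential convergence of the discrete-time Altafini model," arXiv:1512.07150.

[5] L. Wang, J. Liu, A. S. Morse, B. D. O. Anderson, and D. Fullmer, "A generalized discrete-time Altafini model," arXiv:1802.08751.

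[6] H. J. Landau and A. M. Odlyzko, "Bounds for eigenvalues of certain stochastic matrices," *Linear Algebra Appl.*, vol. 38, 1981.

[7] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] S. G. Aksoy, F. Chung, M. Tait, and J. Tobin, "The maximum relaxation time of a random walk," *Adv. Appl. Math.*, vol. 101, 2018; arXiv:1804.05500.

[9] G. Brightwell and P. Winkler, "Maximum hitting time for random walks on graphs," *Random Structures Algorithms*, vol. 1, 1990.

[10] N. Reff, "Spectral properties of complex unit gain graphs," arXiv:1110.4554.

[11] M. R. Kannan, N. Kumar, and S. Pragada, "Normalized Laplacians for gain graphs," arXiv:2009.13788.

[12] F. Belardo and Y. Zhou, "Signed graphs with extremal least Laplacian eigenvalue," *Linear Algebra Appl.*, vol. 497, 2016.

[13] A. A. Zykov, "On some properties of linear complexes," *Mat. Sbornik*, vol. 24, 1949.

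[14] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *IEEE Trans. Autom. Control*, vol. 58, 2013.
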